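\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\X}{\mathbf X}
\newcommand{\M}{\mathbf M}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\md}{\mathbf m'}
\newcommand{\trans}{^{\rm T}}

\begin{document}

\begin{center}
{\Large\bf A short derivation of the efficient score for regression models with independent errors by averaging three densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kim (2023) obtained the semiparametric efficient score for the coefficients and the error variance of a regression model whose errors are independent of the covariates. This paper gives a short, self-contained proof of that theorem. First, I perturb the error density freely and average it with a shifted density and a density of altered variance, chosen so that the changes in the first two moments cancel exactly. This shows that, up to a nuisance score, every perturbation is a shift plus a change of variance. Next, two substitutions in this identity produce the efficient score. The proof needs no description of the nuisance tangent space or its orthogonal complement, no projection formula and no integration by parts.
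\end{abstract}

\section{Introduction}

Least squares is efficient for a regression model with normal errors, but it can lose much information when the errors are skewed or bimodal. If the error density is left unspecified, the attainable precision is described by the efficient score, which is the projection of the ordinary score onto the orthogonal complement of the nuisance tangent space (Bickel et al., 1993; Tsiatis, 2006). This score has been studied in many regression models. Bickel (1982) showed that the slopes of a linear model can be estimated as well as if the error density were known. Schick (1993) derived efficient influence functions for a wide class of regression models. M\"uller (2009) characterized efficient estimators of the coefficients of a nonlinear model with centered errors independent of the covariates. Kim and Ma (2012) treated the coefficients and the variance jointly without assuming independence, and Kim and Ma (2019) showed how the bound depends on the assumptions about the errors. Chown (2016) worked with independent errors under both mean and variance constraints, and the polynomials of Theorem \ref{th:main} below also occur in his projections. Kim (2023, Theorem 1) gave the joint efficient score for the coefficients and the variance under independence, and based the estimators of that paper on it.

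Kim's derivation has four stages. It determines the nuisance tangent space, determines its orthogonal complement, obtains a formula for projecting an arbitrary function, and evaluates that formula at the scores.\footnote{The details are in supporting information that I have not seen. My comparison is with the route set out in the main text of Kim (2023).} On this route, one has to find perturbations of the error density that satisfy three moment constraints and show that they approximate every function satisfying those constraints. One also has to compute the moments of the location and variance scores.

My aim is to replace these stages with a single submodel. The moment constraints are linear in the density, so they may be violated by each of several densities and still hold for their average. Bounded perturbations, mixture paths and the rules for scores used below are standard (Bickel, 1982; van der Vaart, 1998, Chapter 25), and the formula being proved is Kim's. The contribution is the average (\ref{eq:average}), which I have not seen used for this purpose. Section 2 presents the derivation and the resulting efficiency bound, and Section 3 discusses the argument. Complete proofs are in the Supporting Information at the end of this paper.

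\section{The semiparametric model}

The model is
\begin{equation}\label{eq:model}
Y=m(\X;\bb)+\epsilon,\qquad E(\epsilon)=0,\qquad {\rm Var}(\epsilon)=v,
\end{equation}
where $m$ is known and $\epsilon$ is independent of $\X$. The parameter of interest is $(\bb\trans,v)\trans\in\mathbb R^{k+1}$. The law of $\X$ and the density $f$ of $\epsilon$ are otherwise unknown. Write
\[
\ell=-\frac{f'(\epsilon)}{f(\epsilon)},\qquad
\md=\frac{\partial m(\X;\bb)}{\partial\bb},\qquad
\bmu=E(\md),\qquad
\kappa=E(\epsilon^3),\qquad
t=\epsilon^2-v-\frac{\kappa\epsilon}{v},\qquad
\tau=E(t^2),
\]
with $\ell=0$ where $f=0$. I assume that $f$ is absolutely continuous and that $E(\ell^2)$, $E(\epsilon^4)$ and $E\|\md\|^2$ are finite. These conditions are implicit in Kim (2023), since they say that the ingredients of the efficient score exist and are square integrable. We have $\tau>0$ because $t$ is a nonzero polynomial in $\epsilon$ and $\epsilon$ has a density.

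\subsection{Deriving the efficient score}

Scores are understood in quadratic mean. A \emph{path with score} $h\in L^2(f)$ is a family of densities $f_s$, defined for $s$ near $0$, such that $f_0=f$, the fourth moments are bounded, and
\[
\sqrt{f_s}=(1+sh/2)\sqrt f+o(s)\quad\mbox{in }L^2(\mathbb R).
\]
The bound on the fourth moments is the usual condition for differentiating a variance under the integral sign.

A nuisance score has the form $g(\X)+h(\epsilon)$. Here $g$ is a score for the law of $\X$, and $h$ is the score of a path whose members all have mean $0$ and variance $v$. The nuisance tangent space $\Lambda$ is the closed linear span of the nuisance scores. I write $U\equiv V$ when $U-V\in\Lambda$, componentwise for vectors.

The score for $\bb$ is $\bS_{\bb}=\ell\,\md$. The score for $v$ is the score $S_v$ of a path $\varphi_s$ with mean $0$ and variance $v+s$. Any such path may be used, and S1 shows that one always exists. By the definition of an orthogonal projection, the efficient score is the unique vector that is congruent to $(\bS_{\bb}\trans,S_v)\trans$ and orthogonal to $\Lambda$.

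\begin{proposition}\label{prop:key}
Every square integrable $h=h(\epsilon)$ with mean zero satisfies
\begin{equation}\label{eq:key}
h\equiv E(\epsilon h)\,\ell+E(\epsilon^2h)\,S_v .
\end{equation}
\end{proposition}

The reason is that, for bounded $h$, with $a=E(\epsilon h)$ and $b=E(\epsilon^2h)$, the density
\begin{equation}\label{eq:average}
\bar f_s(e)=\frac13\Big[\{1+sh(e)\}f(e)+f(e+as)+\varphi_{-bs-a^2s^2}(e)\Big]
\end{equation}
has mean exactly $0$ and variance exactly $v$, and its score is $(h-a\ell-bS_v)/3$. The proof is written out in S2.

Putting $h=t$ and $h=\epsilon$ in (\ref{eq:key}) gives
\begin{equation}\label{eq:two}
t\equiv\tau S_v,\qquad \epsilon\equiv v\ell+\kappa S_v .
\end{equation}
Solving these two relations for $S_v$ and $\ell$ leads to Kim's formula.

\begin{theorem}[Kim, 2023, Theorem 1]\label{th:main}
In model (\ref{eq:model}), the efficient score for $(\bb\trans,v)\trans$ has components
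\begin{equation}\label{eq:seff}
\bS_{{\rm eff},\bb}=\ell\,(\md-\bmu)+\left(\frac{\epsilon}{v}-\frac{\kappa t}{v\tau}\right)\bmu,
\qquad
S_{{\rm eff},v}=\frac{t}{\tau}.
\end{equation}
\end{theorem}

The proof is completed in S3. For normal errors, $\ell=\epsilon/v$, $\kappa=0$ and $\tau=2v^2$, so (\ref{eq:seff}) reduces to the likelihood scores $\epsilon\md/v$ and $(\epsilon^2-v)/(2v^2)$.

\subsection{The information bound}

Let $p=\epsilon/v-\kappa t/(v\tau)$ and $\bSig={\rm Cov}(\md)$. By independence, $\ell(\md-\bmu)$ is uncorrelated with $p$ and $t$. Hence the covariance matrix of (\ref{eq:seff}) is
\[
\M_1=\begin{pmatrix}
E(\ell^2)\bSig+E(p^2)\bmu\bmu\trans & -\kappa\bmu/(v\tau)\\
-\kappa\bmu\trans/(v\tau) & 1/\tau
\end{pmatrix},
\qquad E(p^2)=\frac1v+\frac{\kappa^2}{v^2\tau}.
\]
When $\M_1$ is nonsingular, its inverse is the efficiency bound.

Kim (2023) compares (\ref{eq:seff}) with the score of Kim and Ma (2012), which has components $p\,\md$ and $t/\tau$ under independence. Its covariance matrix $\M_2$ is obtained from $\M_1$ by replacing $E(\ell^2)$ with $E(p^2)$. The proof in S3 shows that $\ell-p\in\Lambda$ and $p\perp\Lambda$, so $E(\ell^2)-E(p^2)=E\{(\ell-p)^2\}$. Therefore
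\[
\M_1-\M_2=\begin{pmatrix}E\{(\ell-p)^2\}\bSig&\mathbf 0\\ \mathbf 0\trans&0\end{pmatrix},
\]
which recovers Kim's expression for the information gained by assuming independence.

\section{Discussion}

I have derived the efficient score for model (\ref{eq:model}) from one explicit submodel. The perturbation $h$ need not respect the mean and variance constraints, so the only approximation involved is ordinary truncation in $L^2$. The coefficients in (\ref{eq:seff}) come from the moments of $\epsilon$ and $t$, and neither $S_v$ nor its moments are ever computed. A more familiar way to restore the constraints is to recenter and rescale the perturbed density. That requires finite Fisher information for scale, which averaging does not.

The conclusion does not depend on the conventions adopted in Section 2.1. Proposition 1 of Kim (2023) describes the nuisance tangent space as
\[
\{g(\X)+h(\epsilon):\ E(g)=E(h)=E(\epsilon h)=E(\epsilon^2h)=0\}.
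\]
The proof in S3 shows that this space contains $\Lambda$ and is orthogonal to (\ref{eq:seff}). Thus the theorem also holds if that description is taken as the definition. Likewise, a score for $v$ in any regular parametrization is a centered function $h(\epsilon)$ with $E(\epsilon h)=0$ and $E(\epsilon^2h)=1$, and (\ref{eq:key}) shows that all such functions are congruent.

This paper concerns the efficient score only. The limit theorems in Section 3 of Kim (2023), in which $f$ is replaced by a kernel or parametric estimate, are separate results and are not treated here.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics}, 10, 647--671.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
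\item Chown, J. (2016). Efficient estimation of the error distribution function in heteroskedastic nonparametric regression with missing data. arXiv:1610.08768.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 175--194.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Kim, M. (2023). Appropriate use of parametric and nonparametric methods in estimating regression models with various shapes of errors. \emph{Stat}, 12, e606. arXiv:2301.02329.
\item Kim, M. and Ma, Y. (2012). The efficiency of the second-order nonlinear least squares estimator and its extension. \emph{Annals of the Institute of Statistical Mathematics}, 64, 751--764.
\item Kim, M. and Ma, Y. (2019). Semiparametric efficient estimators in heteroscedastic error models. \emph{Annals of the Institute of Statistical Mathematics}, 71, 1--28.
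\item M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \emph{Annals of Statistics}, 37, 2245--2277.
\item Schick, A. (1993). On efficient estimation in regression models. \emph{Annals of Statistics}, 21, 1486--1521.
\item Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\section*{Supporting Information}

\subsection*{S1\quad Standard rules for scores}

The following rules say that the usual formal calculations with scores are valid in quadratic mean. They are classical (H\'ajek, 1972; Ibragimov and Has'minskii, 1981; van der Vaart, 1998), and their proofs are included for completeness.

\begin{enumerate}
\item[(a)] Along a path with score $h$, the derivative of $\int e^jf_s(e)\,de$ at $s=0$ is $E(\epsilon^jh)$, for $j=0,1,2$. In particular, every score has mean zero.
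\item[(b)] If $h$ is bounded and centered, then $(1+sh)f$ is a path with score $h$. The shifts $f(\cdot-s)$ form a path with score $\ell$. Replacing $s$ by $cs+c's^2$ in a path multiplies its score by $c$.
\item[(c)] The average of three paths is a path whose score is the average of their scores.
\end{enumerate}

For (a), the difference quotient is the $L^2(\mathbb R)$ inner product of $(\sqrt{f_s}-\sqrt f)/s$ and $e^j(\sqrt{f_s}+\sqrt f)$. The first factor converges in norm to $h\sqrt f/2$. The second is bounded in norm and converges in $L^2$ on bounded intervals, so it converges weakly to $2e^j\sqrt f$.

In (b) and (c), the bounds on the fourth moments are clear. The first and last claims of (b) are immediate from the definition. For the shifts, apply the chain rule to $\sqrt{f+\delta}$ and let $\delta\downarrow0$. This shows that $\sqrt f$ is an indefinite integral of $-\ell\sqrt f/2\in L^2(\mathbb R)$. The difference quotient of $\sqrt{f(\cdot-s)}$ is therefore an average of translates of $\ell\sqrt f/2$ by at most $|s|$, and it converges to that function in $L^2(\mathbb R)$.

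For (c), let $N(\mathbf x)=\{(x_1^2+x_2^2+x_3^2)/3\}^{1/2}$, let $\mathbf 1=(1,1,1)$, and let $\mathbf h=(h_1,h_2,h_3)$ collect the scores. The root of the average density is $N$ applied to the three roots. Since $N$ is a norm, this equals $N(\mathbf 1+s\mathbf h/2)\sqrt f+o(s)$ in $L^2(\mathbb R)$. The quotient $\{N(\mathbf 1+s\mathbf h/2)-1\}/s$ tends pointwise to $(h_1+h_2+h_3)/6$ and is dominated by $N(\mathbf h)/2\in L^2(f)$. Dominated convergence gives (c).

Finally, a path $\varphi_s$ as in Section 2.1 exists. The Gram matrix of $1,\epsilon,\epsilon^2$ on a bounded interval of positive probability is nonsingular. Hence some quadratic, set to zero outside that interval, is a bounded function $h$ with $E(h)=E(\epsilon h)=0$ and $E(\epsilon^2h)=1$. One may take $\varphi_s=(1+sh)f$.

\subsection*{S2\quad Proof of Proposition \ref{prop:key}}

First let $h$ be bounded, and put $a=E(\epsilon h)$ and $b=E(\epsilon^2h)$. The three paths in (\ref{eq:average}) have the following moments and, by (b), the following scores.
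\[
\begin{array}{l|ccc}
\mbox{Density}&\mbox{Mean}&\mbox{Second moment}&\mbox{Score}\\ \hline
\{1+sh(e)\}f(e)& as& v+bs& h\\
f(e+as)& -as& v+a^2s^2& -a\ell\\
\varphi_{-bs-a^2s^2}(e)& 0& v-bs-a^2s^2& -bS_v
\end{array}
\]
Their average has mean $0$ and variance $v$ for every small $s$. By (c), $(h-a\ell-bS_v)/3$ is thus a nuisance score, which proves (\ref{eq:key}) for bounded $h$. Both sides of (\ref{eq:key}) are continuous in $h\in L^2(f)$, bounded centered functions are dense among centered functions, and $\Lambda$ is closed. Hence (\ref{eq:key}) holds in general. \qed

\subsection*{S3\quad Proof of Theorem \ref{th:main}}

The definition of $t$ gives $E(t)=E(\epsilon t)=0$, and therefore $E(\epsilon^2t)=E(t^2)=\tau$. So Proposition \ref{prop:key} yields (\ref{eq:two}). It follows that $S_v\equiv t/\tau$ and $\ell\equiv\epsilon/v-\kappa t/(v\tau)=p$, and hence
\[
\bS_{\bb}=\ell(\md-\bmu)+\ell\bmu\equiv\ell(\md-\bmu)+p\bmu .
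\]
Thus (\ref{eq:seff}) is congruent to the ordinary score.

It remains to check that $\epsilon$, $t$ and $\ell(\md-\bmu)$ are orthogonal to every nuisance score $g(\X)+h(\epsilon)$. Rule (a) gives $E(h)=E(\epsilon h)=E(\epsilon^2h)=0$, so $\epsilon$ and $t$ are orthogonal to $h$. They are centered and independent of $\X$, so they are also orthogonal to $g$. Finally, $\ell$ is centered because it is a score, and independence gives
\[
E\{\ell(\md-\bmu)(g+h)\}=E(\ell)\,E\{(\md-\bmu)g\}+E(\ell h)\,E(\md-\bmu)=\mathbf 0 .
\]
Hence (\ref{eq:seff}) is orthogonal to $\Lambda$, and it is the efficient score. \qed

\end{document}
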